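# Closed-Form Predictive Distributions for Anytime Cascade Popularity via Self-Exciting Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecast of an information cascade's popularity is most useful when it comes with the distribution of its error. For marked Hawkes point processes, Zhang et al. (2022) gave expressions for the conditional mean and variance of future event counts. In this paper, we pass from two moments to an entire distribution. Using first moments only, we construct a closed-form law of generalized Poisson type. It has the exact conditional mean and dominates the future count in convex order, for every excitation function, history, horizon and branching factor. We also prove a converse. For non-increasing base and excitation functions and a branching factor of at most one, the two laws have the same error tails and the same shortest prediction interval lengths, up to absolute constants, at every confidence level. No moment beyond the first is required. Finally, we correct the earlier variance formula and give an explicit prediction band that holds throughout the forecast window.

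## 1. Introduction

Messages on social media spread by being reshared, and each reshare invites further ones. Given the early part of such a cascade, *anytime popularity prediction* asks for its size at an arbitrary later time. Cascades with similar beginnings can end very differently, so applications need the range of likely outcomes as well as a point forecast.

Marked Hawkes Point Processes (MHPPs) are a standard model for this task. The main result of Zhang et al. (2022, Theorem 4.7) expresses the conditional mean and variance of an MHPP's future count through convolutions, and their CASPER model predicts with this mean. They quantify uncertainty by Chebyshev's inequality, observe that the resulting intervals are very loose, and leave tighter ones as an open problem.

Two moments cannot settle that problem. Near criticality, the variance may be dominated by rare, large clusters, and with heavy-tailed marks it may be infinite. The exact distribution, on the other hand, is generally accessible only through nonlinear integral equations or recursions derived from them.

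This work makes two contributions. The first is our main result, Theorem 4.6. To each horizon we associate a subcritical Galton–Watson forest, the *effective cascade*, whose size has a closed-form distribution. That distribution bounds the expectation of every convex function of the true count, with constant one. Under a regularity assumption met by the commonly used kernels, it also bounds the error tails and the shortest prediction intervals from both sides. The constants are uniform in the marks and the history, and remain bounded up to and including criticality.

The second contribution is a set of prediction intervals with explicit constants, including a Bernstein-type band that is valid simultaneously over the forecast window (Theorem 5.1). The band uses the exact variance, which differs from the one stated by Zhang et al. (2022).

Section 2 reviews earlier results and Section 3 fixes the model. Section 4 develops the main theorem, and Section 5 derives the intervals. Section 6 specializes them to retweet cascades, and Section 7 concludes.

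## 2. Related Works

The branching representation of Hawkes & Oakes (1974) underlies most work on Hawkes counts. Gao et al. (2018) obtain transforms, second moments and count probabilities from Volterra equations. Jovanović et al. (2015) and Privault (2020) compute cumulants of all orders, and Hillairet & Réveillac (2023) give explicit covariances. Our Proposition 4.1 is the marked, conditional form of these known second-moment formulas, and we claim no novelty for it.

At finite horizons, O'Brien et al. (2020) and Karim et al. (2021) characterize the count distribution through equations for its transform. The latter also find tail asymptotics for heavy-tailed marks. At the infinite horizon, event times are irrelevant and Borel-type laws apply; Kong et al. (2020) use them to predict final cascade sizes. Saichev & Sornette (2005) match the mean by an effective branching ratio in order to approximate earthquake counts above a detection threshold. Our effective cascade applies the same idea to a time cutoff, and our contribution is to prove inequalities for it.

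Non-asymptotic upper bounds on tails or exponential moments appear in Reynaud-Bouret & Roy (2007), Khabou & Torrisi (2024) and Leblanc (2025). They concern subcritical processes with light-tailed offspring counts, and they deteriorate as the branching factor approaches one. At or near criticality, Talarczyk (2026) and Wang et al. (2026) prove limit theorems. We are not aware of an earlier convex-order bound with the exact finite-horizon mean, or of two-sided bounds that are uniform over horizons, confidence levels and mark distributions.

Our proofs use several established tools. Separating large marks from the rest follows Fuk & Nagaev (1971). Supersolutions and repeated squaring are standard for superlinear integral equations; see Kalton & Verbitsky (1999) and, for supersolutions in Poisson trees, Leblanc (2025). The maximal inequality behind Theorem 5.1 follows Newman & Wright (1982).

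## 3. Marked Hawkes Point Process

We consider an MHPP $N(t)$ with ground intensity

$$\lambda^*(t)=b(t)+\sum_{i:t_i<t}\phi_{m_i}(t-t_i),$$

where the base intensity $b$ and the excitation functions $\phi_m$ are non-negative and measurable. Two assumptions are in force throughout.

**A.1** The functions $b$, $\phi_m$ and $\phi\triangleq\mathbb E_m\phi_m$ are integrable on bounded intervals.

**A.2** Each mark is drawn from a distribution $g$, independently of the past.

The *branching factor* $\gamma\triangleq\int_0^\infty\phi$ is unrestricted.

Fix a censoring time $t_c\ge0$, an observed history $\mathcal H_{t_c}$ and a horizon $\tau>0$. All probabilities are conditional on $\mathcal H_{t_c}$. Let $X(s)\triangleq N(t_c+s)-N(t_c)$ and $X\triangleq X(\tau)$. By Lemma 4.6 of Zhang et al. (2022), $X(\cdot)$ is an MHPP with the same excitation functions and marks, and with base intensity

$$\hat b(s)\triangleq b(t_c+s)+\sum_{t_i\le t_c}\phi_{m_i}(t_c+s-t_i).$$

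In its branching representation, immigrants arrive as a Poisson process of intensity $\hat b$. An event with mark $m$ has children after delays that form a Poisson process of intensity $\phi_m$. Let $S(s)$ be the size, $s$ time units after its birth, of the cluster of one event with a random mark. The event itself is counted. Writing $\mathrm{CP}(\nu)$ for the compound Poisson law with Lévy measure $\nu$, we have

$$X\sim\mathrm{CP}(\nu_X),\qquad \nu_X\triangleq\int_0^\tau\hat b(u)\,\mathrm{Law}(S(\tau-u))\,du.\tag{1}$$

Only our two-sided results need a third assumption, which has a parameter $D\ge1$.

**A.3** (a) For $f=\hat b$ and for each $f=\phi_m$, one has $\int_0^{\lambda\tau}f\ge\lambda^D\int_0^\tau f$ whenever $0<\lambda\le1/2$. (b) $\int_0^\tau e^{-Ds/\tau}\phi(s)\,ds\le1$.

If $b$ and the $\phi_m$ are non-increasing and $\gamma\le1$, then **A.3 holds with $D=1$ for every history and horizon**. This covers exponential and power-law kernels. More generally, (a) holds if $s^{1-D}b(s)$ and $s^{1-D}\phi_m(s)$ are non-increasing, which covers gamma and Weibull kernels. For $\gamma>1$, (b) holds once $D$ is at least $\tau$ times the Malthusian growth rate.

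## 4. MHPP Count Distribution

We first record the exact moments, then define the effective cascade, and finally compare it with the true count. All proofs are in Appendix A. Densities are identified with measures, $\delta$ is the unit mass at $0$, and $(F*f)(s)\triangleq\int_{[0,s]}f(s-u)F(du)$.

### 4.1. Process Event Count Moments

With $\phi^{*0}\triangleq\delta$, define

$$G\triangleq\sum_{k\ge0}\phi^{*k},\qquad M(s)\triangleq G([0,s]),\qquad h_m\triangleq1+\phi_m*M,\qquad Q\triangleq G*\mathbb E_mh_m^2 .$$

**Proposition 4.1** (Conditional Mean & Variance). *We have $\mathbb ES(s)=M(s)<\infty$ and $\mathbb ES(s)^2=Q(s)\le\infty$. Consequently,*

$$\mu(s)\triangleq\mathbb EX(s)=(\hat b*M)(s),\qquad V(s)\triangleq\mathrm{Var}\,X(s)=(\hat b*Q)(s).$$

This corrects Theorem 4.7 of Zhang et al. (2022). Their variance, given by their Eqs. (6) and (9), contains $1/\int_0^\infty b$ with a positive coefficient that depends on $b$ only through $[0,t]$. Changing $b$ after time $t$ would therefore change $\mathrm{Var}\,N(t)$, which is impossible. The cause is that their Proposition 4.1 treats the event times of a generation as independent, although siblings share their parent's birth time. Their mean agrees with ours when marks only multiply a fixed kernel, as they do in CASPER.

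### 4.2. Effective Cascade Size Distribution

Write $M_\tau=M(\tau)$, $\mu=\mu(\tau)$ and $V=V(\tau)$, and set

$$\omega_m\triangleq\frac{(\phi_m*M)(\tau)}{M_\tau},\qquad a\triangleq\frac{\mu}{M_\tau}.$$

Let $\omega$ denote $\omega_m$ for a random mark. Since $M=1+\phi*M$, we have $\mathbb E\omega=1-1/M_\tau<1$, whatever the value of $\gamma$.

Let $T$ be the total size of a Galton–Watson tree in which each individual draws a mark $m$ and then has $\mathrm{Poisson}(\omega_m)$ children. Thus $\mathbb ET=M_\tau$. The *effective cascade* consists of $\mathrm{Poisson}(a)$ independent trees of this kind, and we denote its size by $Y$. Hence $Y\sim\mathrm{CP}(\nu_Y)$ with $\nu_Y\triangleq a\,\mathrm{Law}(T)$.

**Proposition 4.2** (PMF of $Y$). *Let $W_n$ be a sum of $n$ independent copies of $\omega$. Then $\mathbb P(Y=0)=e^{-a}$ and*

$$\mathbb P(Y=n)=\frac{a}{n!}\,\mathbb E\left\{(a+W_n)^{n-1}e^{-a-W_n}\right\},\qquad n\ge1.\tag{2}$$

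*Moreover, $\mathbb EY=\mu$ and $\mathrm{Var}\,Y=\mu\,\mathbb E_mh_m(\tau)^2$.*

Without marks, $W_n=n(1-1/M_\tau)$, and (2) is the generalized Poisson law of Consul & Jain (1973).

### 4.3. Comparison of the Two Distributions

We start with single clusters.

**Proposition 4.3** (Convex Comparison of Clusters). *For $0\le s\le\tau$ and every convex Lipschitz function $f$ with $f(0)=0$,*

$$\mathbb Ef(S(s))\le\frac{M(s)}{M_\tau}\,\mathbb Ef(T).$$

The reverse comparison is harder. A large Galton–Watson tree may be too deep to fit in the forecast window. The next result shows that clusters of comparable size form within the window with comparable probability.

**Proposition 4.4** (Tail Comparison of Clusters). *Under A.3, there is $K=K(D)$ such that, for all $y>0$,*

$$\mathbb P(S(\tau)>Ky)\le K\,\mathbb P(T>y),\qquad \mathbb P(T>Ky)\le K\,\mathbb P(S(\tau/2)>y).$$

Let $L_\varepsilon(Z)$ be the length of the shortest closed interval that contains $Z$ with probability at least $1-\varepsilon$. Put $L_\varepsilon=0$ for $\varepsilon\ge1$.

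**Lemma 4.5.** *Let $Z_i\sim\mathrm{CP}(\nu_i)$, $i=1,2$, where the $\nu_i$ are measures on the positive integers and the means $\mu_i=\mathbb EZ_i$ are finite. Suppose that, for an integer $K\ge1$, $\nu_1(Ky,\infty)\le K\nu_2(y,\infty)$ for all $y>0$. Then there is $C=C(K)$ such that, for all $x,\varepsilon>0$,*

$$\mathbb P(|Z_1-\mu_1|>Cx)\le C\,\mathbb P(|Z_2-\mu_2|>x),\qquad L_{C\varepsilon}(Z_1)\le C\,L_\varepsilon(Z_2).$$

These results combine into our main theorem.

**Theorem 4.6** (Conditional Distribution of MHPP Event Counts). *Let $X=N(t_c+\tau)-N(t_c)$ given $\mathcal H_{t_c}$, and let $Y$ have the law (2).*

*(i) $\mathbb EX=\mathbb EY=\mu$, and $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every convex $f:\mathbb R\to\mathbb R$.*

*If A.3 also holds, there is a constant $C$, depending only on $D$, with the following properties.*

*(ii) For all $x>0$,*

$$C^{-1}\,\mathbb P(|Y-\mu|>Cx)\le\mathbb P(|X-\mu|>x)\le C\,\mathbb P(|Y-\mu|>x/C).$$

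*(iii) For all $\varepsilon\in(0,1)$,*

$$C^{-1}L_{C\varepsilon}(Y)\le L_\varepsilon(X)\le C\,L_{\varepsilon/C}(Y).$$

*In particular, $C$ is an absolute constant when $b$ and the $\phi_m$ are non-increasing and $\gamma\le1$.*

Integrating (ii) and using (i) gives, for every real $p\ge1$,

$$C^{-2}\|Y-\mu\|_p\le\|X-\mu\|_p\le\|Y-\mu\|_p .$$

The variance is the case $p=2$. Parts (ii) and (iii) remain informative when it is infinite.

Three examples show the limits of possible improvement.

- If $\gamma<1$ and $\hat b$ is integrable, then $\omega_m\to\int\phi_m$ and $a\to\int\hat b$ as $\tau\to\infty$. So $X$ and $Y$ have the same limit law, and the constant one in (i) is best possible.
- If $t_c=0$ and $b\equiv\phi_m\equiv1$, then A.3 holds with $D=\max(1,\tau)$, and $\mathrm{Var}\,Y/\mathrm{Var}\,X=e^\tau$. Hence $C$ must depend on $D$.
- If $t_c=0$, $b\equiv1$, $\phi_m=\frac12\mathbf 1_{[1,2]}$ and $\tau=2$, only two generations occur. Then $X$ has all exponential moments and $Y$ does not. Hence A.3(a) cannot simply be dropped from (ii).

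## 5. Prediction Intervals

**Guaranteed coverage.** Theorem 4.6(i) applies to $(x-z)_+$ and $(z-x)_+$. By Markov's inequality, $X$ lies with probability at least $1-\varepsilon$ in

$$\Big[\ \sup_z\big\{z-\tfrac2\varepsilon\mathbb E(z-Y)_+\big\},\ \ \inf_z\big\{z+\tfrac2\varepsilon\mathbb E(Y-z)_+\big\}\ \Big].\tag{3}$$

This needs only A.1 and A.2. Since $\mathbb E(Y-z)_+=\mu-z+\mathbb E(z-Y)_+$, each expectation requires finitely many terms of (2).

**Optimal length.** Let $y_\varepsilon$ be the $(1-\varepsilon)$-quantile of $|Y-\mu|$, with $y_\varepsilon=0$ for $\varepsilon\ge1$. Under A.3, the interval $\mu\pm Cy_{\varepsilon/C}$ has coverage at least $1-\varepsilon$. Conversely, every interval centered at $\mu$ with that coverage has half-length at least $y_{C\varepsilon}/C$. Part (iii) gives the corresponding lower bound for intervals with an arbitrary center.

**Simultaneous coverage.** Let $h_*\triangleq\operatorname{ess\,sup}_mh_m(\tau)$ and $R\triangleq\sup_{s\le\tau}Q(s)/M(s)$, so that $R\le h_*^2$.

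**Theorem 5.1** (Anytime Prediction Band). *Suppose that $h_*<\infty$ and $V>0$. For every branching factor and every $x>0$,*

$$\mathbb P\Big(\sup_{s\le\tau}\{X(s)-\mu(s)\}>x\Big)\le\exp\Big(-\frac{x^2}{2\{V+(R+h_*/3)x\}}\Big),$$

$$\mathbb P\Big(\sup_{s\le\tau}\{\mu(s)-X(s)\}>x\Big)\le\exp\Big(-\frac{x^2}{2V}\Big).$$

Put $l=\log(2/\varepsilon)$. With probability at least $1-\varepsilon$, for all $s\le\tau$ at once,

$$-\sqrt{2Vl}\le X(s)-\mu(s)\le\sqrt{2Vl}+2(R+h_*/3)\,l .$$

By comparison, Chebyshev's inequality gives half-length $\sqrt{V/\varepsilon}$ at a single horizon.

## 6. Tweet Popularity Prediction

CASPER takes $b=0$ and $\phi_m(s)=\alpha m^\kappa e^{-\beta s}$, where $m$ is a follower count. Here $\gamma=\frac\alpha\beta\mathbb E\,m^\kappa$. Let $\eta=\frac\alpha\beta\sum_{t_i\le t_c}m_i^\kappa e^{-\beta(t_c-t_i)}$. Then

$$M_\tau=\frac{1-\gamma e^{-\beta(1-\gamma)\tau}}{1-\gamma},\qquad \omega_m=\Big(1-\frac1{M_\tau}\Big)\frac{m^\kappa}{\mathbb E\,m^\kappa},\qquad a=\frac\eta\gamma\Big(1-\frac1{M_\tau}\Big),$$

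with $M_\tau=1+\beta\tau$ when $\gamma=1$. The law (2) therefore involves only the mark distribution and quantities that CASPER already computes.

Assumption A.3 holds with $D=\max\{1,\beta(\gamma-1)\tau\}$. For the subcritical cascades studied by Zhang et al. (2022), Theorem 4.6 thus holds with an absolute constant, however skewed the follower counts are. An empirical mark distribution is bounded, so Theorem 5.1 applies as well.

## 7. Conclusion

We have extended the conditional mean and variance of MHPP counts to a closed-form distribution. It is always conservative in convex order and, under A.3, accurate up to constants at every confidence level. We have not evaluated the constant in Theorem 4.6(ii)–(iii), and our proof would give a large value. Numerical guarantees should be taken from (3) or Theorem 5.1. All results treat the model parameters as known. Accounting for their estimation, and finding a comparison law that stays accurate over long supercritical horizons, are left open.

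## A. Proofs

Let $\psi(y)\triangleq e^y-1-y$. We use the following standard facts.

**F.1** (Renewal theory). Let $F$ be a measure on $[0,\infty)$ with $\int e^{-\lambda s}F(ds)<1$ for some $\lambda$. Then $U=\sum_{k\ge0}F^{*k}$ is locally finite. For locally bounded $v$ and $f$, the inequality $v\le f+F*v$ implies $v\le U*f$, and likewise for equality. If $F$ has mass at most one, then $s\mapsto U([0,s])$ is subadditive.

**F.2** (Compound Poisson laws). If $Z\sim\mathrm{CP}(\nu)$, then $\mathbb EZ=\int y\,d\nu$, $\mathrm{Var}\,Z=\int y^2d\nu$ and $\log\mathbb Ee^{\zeta Z}=\int(e^{\zeta y}-1)\,d\nu$.

**F.3** (Cluster equation). Given the root's mark $m$, $S(s)-1$ is compound Poisson with Lévy measure $\int_{[0,s]}\mathrm{Law}(S(s-u))\,\phi_m(du)$. Hence $v(s)=\mathbb Ee^{\zeta S(s)}-1$ is a fixed point of

$$\mathcal Tv\triangleq\mathbb E_me^{\zeta+\phi_m*v}-1=\zeta+\phi*v+\mathbb E_m\psi(\zeta+\phi_m*v).$$

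For $\zeta\ge0$, counting one generation at a time gives $\mathcal T^n0\uparrow v$. So any $F\ge0$ with $\mathcal TF\le F$ on $[0,\tau]$ satisfies $v\le F$ there.

**F.4** (Paley–Zygmund). If $Z\ge0$ and $0<\mathbb EZ^2<\infty$, then $\mathbb P(Z>\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$.

**F.5** (Contraction; Ledoux & Talagrand, 1991, Theorem 4.4). For independent uniform signs $e_i$ and finitely many reals with $|u_i|\le|w_i|$, one has $\mathbb P(|\sum e_iu_i|>y)\le2\,\mathbb P(|\sum e_iw_i|>y)$ for $y\ge0$.

**F.6** (Harris–FKG; Last & Penrose, 2017, Theorem 20.4). Two square-integrable increasing functions of a Poisson process have non-negative covariance.

### A.1. Proof of Proposition 4.1

*Proof.* Let $M^{[n]}$ and $Q^{[n]}$ be the first two moments of the part of $S$ in generations $0,\dots,n$. Set $M^{[-1]}=Q^{[-1]}=0$ and $h_m^{[n]}=1+\phi_m*M^{[n-1]}$. Conditioning on the root's mark and using F.2 gives

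$$M^{[n]}=1+\phi*M^{[n-1]},\qquad Q^{[n]}=\mathbb E_m(h_m^{[n]})^2+\phi*Q^{[n-1]}.$$

Thus $M^{[n]}\uparrow M$, which is finite by F.1 applied to $\phi$ restricted to a bounded interval. By monotone convergence, $Q^{[n]}=\sum_{k\le n}\phi^{*k}*\mathbb E_m(h_m^{[n-k]})^2\uparrow Q$. Now apply F.2 to (1). □

### A.2. Proof of Proposition 4.2

*Proof.* By Dwass (1969), a Galton–Watson forest with $j\ge1$ roots has size $n$ with probability $\frac jn\mathbb P(\xi_1+\dots+\xi_n=n-j)$, where the $\xi_i$ are independent offspring counts. Here that sum is Poisson with random mean $W_n$. Therefore

$$\mathbb P(Y=n)=\sum_{j=1}^n\frac{e^{-a}a^j}{j!}\,\frac jn\,\mathbb E\frac{e^{-W_n}W_n^{n-j}}{(n-j)!},$$

and the binomial theorem gives (2). The argument of Appendix A.1, with $\omega_m\delta$ in place of $\phi_m$, gives $\mathbb ET=M_\tau$ and $\mathbb ET^2=M_\tau\mathbb E(1+M_\tau\omega)^2$. The moments of $Y$ follow from F.2. □

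### A.3. Proof of Proposition 4.3

*Proof.* For finite measures on $[0,\infty)$ with finite first moments, write $\nu\preceq\nu'$ if $\int f\,d\nu\le\int f\,d\nu'$ for all convex Lipschitz $f$ with $f(0)=0$. Then

$$\nu\preceq\nu'\quad\Longrightarrow\quad\mathrm{CP}(\nu)\le\mathrm{CP}(\nu')\ \text{ in convex order}.\tag{4}$$

Indeed, add mass at $0$ to make the total masses equal. The normalized jump laws are then in convex order, which is preserved by independent sums and by mixtures.

Let $S_n(s)$ count the events of generations below $n$ born by time $s$, plus $M(s-u)$ for each generation-$n$ event born at a time $u\le s$. Both $S_n(s)$ and $S(s)$ have mean $M(s)$. Both dominate the count of generations below $n$, whose mean tends to $M(s)$. Hence $S_n(s)\to S(s)$ in $L^1$, and it suffices to show that

$$\mathrm{Law}(S_n(s))\preceq\frac{M(s)}{M_\tau}\,\mathrm{Law}(T)\qquad\text{for all }s\le\tau.\tag{5}$$

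For $n=0$ we have $S_0(s)=M(s)$, and (5) is Jensen's inequality.

Assume (5) for $n$, and let $f$ be a test function. The two sides of (5) have equal first moments, so we may subtract a linear function and assume $\mathbb Ef(T)=0$. Let $Z_\lambda\sim\mathrm{CP}(\lambda\,\mathrm{Law}(T))$. Conditioning on the root's mark and using (4) and (5) gives

$$\mathbb Ef(S_{n+1}(s))\le\mathbb Ef(1+Z_{\lambda_m}),\qquad\lambda_m\triangleq(\phi_m*M)(s)/M_\tau\le\omega_m.$$

A convex function that vanishes at $0$ is superadditive on $[0,\infty)$. So $\mathbb Ef(y+T)\ge f(y)+\mathbb Ef(T)=f(y)$ for $y\ge0$. It follows that $\mathbb Ef(1+Z_\lambda)$ is non-decreasing in $\lambda$. For a random mark, $1+Z_{\omega_m}$ has the law of $T$. Hence $\mathbb Ef(S_{n+1}(s))\le\mathbb Ef(T)=0$, which is (5) for $n+1$. □

### A.4. Proof of Proposition 4.4

*Proof.* Set $\phi_m=0$ beyond $\tau$, which does not affect $S$ on $[0,\tau]$. Write $\Phi_m(s)=\phi_m([0,s])$. The letters $c,C$ denote positive constants that depend only on $D$ and may change from line to line. Subscripted constants and $A$ also depend only on $D$, but stay fixed.

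The argument below allows the $\phi_m$ to be measures. It therefore applies also to the family $\omega_m\delta$. That family satisfies the conditions of A.3 on the excitation functions, produces the same $M_\tau$ and $\omega_m$, and has $S(s)=T$ for every $s$.

We will find $K_0=K_0(D)\ge64$ and, for each $x\ge64$, a number $B(x)$ **determined by $x$, $D$ and the law of $\omega$**, such that

$$\mathbb P(S(\tau)>K_0x)\le K_0B(x),\qquad B(x)\le K_0\,\mathbb P(S(\tau/2)>x/K_0).\tag{6}$$

Applying (6) to both families with $x=K_0y$ proves the proposition for $y\ge1$, with $K=K_0^2$. For $y<1$ it is trivial, because $S,T\ge1$.

**Step 1: Regularity.** Let $\bar\phi_m=r_m\phi_m$ with $r_m\in[0,1]$, and let bars denote the corresponding objects. Put $\bar\omega_m=r_m\omega_m$. By thinning, we may assume $\bar S\le S$.

By A.3(b) and F.1, the function $U(s)=\int_{[0,s]}e^{-Du/\tau}\bar G(du)$ is subadditive. Since $U(s)\le\bar M(s)\le e^{Ds/\tau}U(s)$,

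$$\bar M(\lambda\tau)\ge c\lambda\bar M(\tau)\quad(0<\lambda\le1),\qquad\bar M(3\tau)\le C\bar M(\tau).\tag{7}$$

This includes the case $\bar M=M$. We also have $\Phi_m(\tau/2)M(\tau/2)\le\omega_mM_\tau\le\Phi_m(\tau)M_\tau$. With A.3(a), this gives

$$\omega_m\le\Phi_m(\tau)\le C\omega_m,\qquad\Phi_m(\lambda\tau)\ge\lambda^D\omega_m\quad(0<\lambda\le1/2).\tag{8}$$

**Step 2: Truncation.** The function

$$\ell(z)\triangleq1/M_\tau+\mathbb E\{\omega\min(1,\omega/z)\}$$

is continuous and non-increasing, with values in $[1/M_\tau,1]$. Let $z$ be the unique solution of $z/\ell(z)=x$. Set

$$q=1/\ell(z)=x/z,\qquad\sigma^2=\mathbb E\{\omega^2;\,\omega\le z\},\qquad p=\mathbb P(\omega>z).$$

Call $x$ *diffusive* if $\sigma^2/z\ge1/(2q)$. In that case take $r_m=(1-\omega_m/(2z))\mathbf 1\{\omega_m\le z\}$. Otherwise take $r_m=\mathbf 1\{\omega_m\le z\}$. Let $\Delta=\mathbb E(\omega-\bar\omega)$.

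The identity $1/q=1/M_\tau+\mathbb E\{\omega;\,\omega>z\}+\sigma^2/z$ gives, in both cases,

$$\frac1{2q}\le\frac1{M_\tau}+\Delta\le\frac1q,\qquad q\bar\omega\le x,\qquad q^2\mathbb E\bar\omega^2\le x,\qquad px\le1.\tag{9}$$

If $x$ is diffusive, then also $q^2\mathbb E\bar\omega^2\ge q^2\sigma^2/4\ge x/8$.

By F.1, $M=\bar G*F$ with $F=1+(\phi-\bar\phi)*M$. The function $F$ is non-decreasing and $F(\tau)=1+\Delta M_\tau$. By (7) and (8),

$$F(\tau/2)\ge1+\mathbb E_m\{(1-r_m)\Phi_m(\tau/4)\}M(\tau/4)\ge cF(\tau).$$

Since $\bar M(\tau/2)F(\tau/2)\le M_\tau\le\bar M(\tau)F(\tau)$, (7) and (9) yield

$$q\le\bar M(\tau)\le Cq.\tag{10}$$

**Step 3: A first upper bound.** Let $w(s)=1-\mathbb Ee^{-S(s)/x}$, which is non-decreasing. By F.3,

$$w=1-e^{-1/x}\mathbb E_me^{-\phi_m*w}\le1/x+\phi*w-\mathbb E_m\psi(-\phi_m*w).$$

Hence $w+G*\mathbb E_m\psi(-\phi_m*w)\le M/x$ by F.1. Evaluate this at $3\tau$ and put $w_0=w(\tau)$. On $[2\tau,3\tau]$ we have $\phi_m*w\ge\omega_mw_0$, so (7) gives

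$$w_0+M_\tau\mathbb E\psi(-\omega w_0)\le CM_\tau/x.$$

As $\psi(-y)\ge\min(y,y^2)/e$ for $y\ge0$, it follows that $w_0\,\ell(1/w_0)\le C\ell(z)/z$. If $w_0>1/z$, then $\ell(1/w_0)\ge\ell(z)$. So in every case $w_0\le C/z$, and therefore

$$\mathbb P(S(\tau)>x)\le Cq/x.\tag{11}$$

**Step 4: An exponential moment.** By (8) and (10), we can fix $A\ge1$ with $2\bar\Phi_m(\tau)\bar M(\tau)\le Aq\bar\omega_m$. Let $H=1+Aq\bar\omega$, and let $\theta>0$ be the unique solution of

$$\mathbb E\psi(\theta H)=\theta.$$

By (9), $H\le2Ax$ and $\mathbb EH^2\le Cx$. We have $\psi(y)\ge y^2/2$ for $y\ge0$, and $\psi(y)\le y^2$ for $0\le y\le1$. The second inequality shows that either $\theta\ge1/(2Ax)$ or $\theta\ge1/\mathbb EH^2$. Hence

$$c/x\le\theta\le2/\mathbb EH^2.\tag{12}$$

For the thinned cluster and $\zeta=\theta$, the operator of F.3 satisfies

$$\mathcal T(2\theta\bar M)\le\theta+2\theta(\bar M-1)+\mathbb E\psi(\theta H)=2\theta\bar M\quad\text{on }[0,\tau].$$

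So $\mathbb Ee^{\theta\bar S(\tau)}-1\le C\theta q$. Using $e^y-1\ge y^n/n!$ and $e^y-1\ge ye^{y/2}$, we obtain, for $n\ge1$ and $K_0\ge1$,

$$\mathbb E\bar S(\tau)^n\le C\,n!\,q\,\theta^{1-n},\qquad\mathbb P(\bar S(\tau)>K_0x)\le\frac{Cq}{x}\,e^{-K_0\theta x/2}.\tag{13}$$

**Step 5: A matching lower bound when $\theta\le1/4$.** Let $Z=2\theta Aq\bar\omega$. Convexity gives $2\psi(\theta H)\le\psi(2\theta)+\psi(Z)$, and $\psi(2\theta)\le\theta$. So $\mathbb E\psi(Z)\ge\theta$, and some integer $k\ge2$ satisfies $\mathbb EZ^k/k!\ge2^{1-k}\theta$.

Since $Z\le2A\theta x$ and $\mathbb EZ^2\le4\theta^2\mathbb EH^2\le8\theta$, this $k$ obeys $k!\le16(4A\theta x)^{k-2}$. Using $k!\ge(k/e)^k$, we conclude that

$$k\le C(1+\theta x),\qquad q^k\,\mathbb E\bar\omega^k/k!\ge c^k\theta^{1-k}.\tag{14}$$

Let $v_n(s)=\mathbb E\bar S(s)^n/n!$. These functions are non-decreasing, and $v_1=\bar M$. For $0\le\zeta\le\theta$, F.1 and F.3 show that $v=\sum_{n\ge1}v_n\zeta^n$ satisfies

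$$v=\bar G*\big(\zeta+\mathbb E_m\psi(\zeta+\bar\phi_m*v)\big)\quad\text{on }[0,\tau].$$

All power series coefficients are non-negative. Keeping a single term of the $k$-th power in $\psi$ gives

$$v_{2n+k-2}\ge\frac1{k!}\,\bar G*\mathbb E_m\big\{(\bar\phi_m*v_n)^2(\bar\phi_m*\bar M)^{k-2}\big\}.$$

For $s\ge\tau/4$ and $\lambda>0$ with $s+2\lambda\tau\le\tau$, it follows that

$$v_{2n+k-2}(s+2\lambda\tau)\ge\frac{\bar M(\lambda\tau)}{k!}\,\mathbb E_m\Big\{\big(\bar\Phi_m(\lambda\tau)v_n(s)\big)^2\big(\bar\Phi_m(\tau/8)\bar M(\tau/8)\big)^{k-2}\Big\}.$$

Put $y_n=\theta^{n-1}v_n/q$. By (7), (8), (10) and (14),

$$y_{2n+k-2}(s+2\lambda\tau)\ge c^k\lambda^{2D+1}y_n(s)^2.\tag{15}$$

Now set

$$n_j=1+(k-1)(2^j-1),\qquad\lambda_j=2^{-j-4},\qquad s_0=\tau/4,\qquad s_{j+1}=s_j+2\lambda_j\tau.$$

Then $n_{j+1}=2n_j+k-2$, $s_j\le\tau/2$ and $y_1(s_0)\ge c$. Iterating (15) gives

$$2^{-j}\log y_{n_j}(s_j)\ge-C-C\sum_{i\ge0}2^{-i-1}(k+i+4)\ge-Ck.$$

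For $j\ge1$ we have $k2^j\le4n_j$. So there is $c_0>0$ such that

$$\mathbb E\bar S(\tau/2)^n\ge c_0^n\,n!\,q\,\theta^{1-n}\qquad\text{for }n=n_1,n_2,\dots\tag{16}$$

Let $n$ be the first of these integers with $n\ge C_1(1+\theta x)$. Choose $C_1$ so large that (10), (16) and $n!\ge(n/e)^n$ imply

$$x^{n-1}\mathbb E\bar S(\tau/2)\le\tfrac12\mathbb E\bar S(\tau/2)^n.$$

By (14), $n\le C(1+\theta x)$. At least half of the $n$-th moment comes from the event $\{\bar S(\tau/2)>x\}$. By the Cauchy–Schwarz inequality, (13), (16) and (12),

$$\mathbb P(\bar S(\tau/2)>x)\ge\frac{(\mathbb E\bar S(\tau/2)^n)^2}{4\,\mathbb E\bar S(\tau/2)^{2n}}\ge c^nq\theta\ge\frac qx\,e^{-C_2(1+\theta x)}.\tag{17}$$

**Step 6: Large marks when $x$ is not diffusive.** Call an event *large* if its mark has $\omega_m>z$. The thinned cluster is now the original one with the descendants of large events removed. An event's mark is independent of its presence, so

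$$\mathbb P(S(\tau)\ne\bar S(\tau))\le p\bar M(\tau)\le Cpq.\tag{18}$$

Let $J$ count the large events of the thinned cluster born by time $\tau/4$. Then $\mathbb EJ=p\bar M(\tau/4)$ lies between $cpq$ and $Cpq$. Of two such events, neither is an ancestor of the other. For two positions in the family tree with this property, their joint presence is independent of their two marks. Hence, by (13), (12) and (9),

$$\mathbb EJ(J-1)\le p^2\,\mathbb E\bar S(\tau)^2\le Cp^2qx\le Cpq.$$

By F.4, $\mathbb P(J\ge1)\ge cpq$.

Condition on the thinned cluster and, if $J\ge1$, select one of these large events. In the original cluster, the number of its children within time $\tau/8$ is Poisson, with mean at least $8^{-D}z$. Give each child a further time $\tau/8$. Then $S(\tau/2)$ stochastically dominates a $\mathrm{CP}\big(8^{-D}z\,\mathrm{Law}(\bar S(\tau/8))\big)$ variable. This variable has mean at least $czq=cx$ and variance at most $Czq/\theta\le Cx^2$. By F.4,

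$$\mathbb P(S(\tau/2)>cx)\ge cpq.\tag{19}$$

**Step 7: Choice of $B(x)$.** There are three cases. Which one applies depends only on $x$, $D$ and the law of $\omega$.

*Case 1: $x$ is diffusive.* Here $\mathbb EH^2\ge x/8$, so $\theta\le16/x\le1/4$. By (11) and (17), (6) holds with $B(x)=q/x$.

*Case 2: $x$ is not diffusive and $\theta\le1/4$.* Take $B(x)=pq+(q/x)e^{-C_2(1+\theta x)}$. For large $K_0$, the first inequality of (6) follows from (13) and (18). The second follows from (17) and (19).

*Case 3: $x$ is not diffusive and $\theta>1/4$.* By (12), $\mathbb EH<3$, so $q\mathbb E\bar\omega\le2$. By (9), $\mathbb E\bar\omega=1-1/M_\tau-\Delta\ge1-1/q$. Hence $1\le q\le3$.

Let $n=\lceil x\rceil$, let $\xi$ be Poisson with random mean $A\bar\omega$, and set

$$\pi_d=\mathbb P(\xi\ge d),\qquad\rho=\max_{2\le d\le n}\pi_d^{1/d}.$$

Thinning shows that, for $0\le\lambda\le1$,

$$\mathbb P(\mathrm{Poisson}(\lambda u)\ge d)\ge\lambda^d\,\mathbb P(\mathrm{Poisson}(u)\ge d).\tag{20}$$

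Split $\xi$ into two conditionally independent halves. Then (20) and Jensen's inequality give $\pi_2\ge\pi_1^2/4$. Thus $\pi_d\le(2\rho)^d$ for $1\le d\le n$.

*Upper bound.* Since $\bar\Phi_m(\tau)\le A\bar\omega_m$, each thinned offspring count is stochastically dominated by $\xi$. So the probability that some event of the thinned cluster born by time $\tau$ has more than $n$ children is at most $\bar M(\tau)\pi_n\le C\pi_n$.

If there is no such event and $\bar S(\tau)>4n$, the first $4n+1$ events in breadth-first order form a plane tree with $4n$ edges and out-degrees $d_i\le n$. There are at most $4^{4n}$ such trees. Each is contained in the cluster with probability at most $\prod_i\pi_{d_i}\le(2\rho)^{4n}$. Combining this with (13) and (18) gives

$$\mathbb P(S(\tau)>K_0x)\le Cp+C\pi_n+C\min\{(8\rho)^{4n},\,e^{-K_0x/8}\}.\tag{21}$$

*Lower bound.* By (8), the number of the root's children born by time $\tau/2$ dominates a thinning of $\xi$ with retention probability $2^{-D}/A$. Applying F.4 to a binomial variable with $n$ trials gives

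$$\mathbb P(S(\tau/2)>cx)\ge c\pi_n.\tag{22}$$

Next, let $d$ attain the maximum defining $\rho$. Let $I$ be the least integer with $d(2^I-1)\ge n$, so that $d(2^I-1)\le3n$. Put $\lambda_i=2^{i-I-1}$ for $0\le i<I$.

Starting from the root at level $0$, require each of the $2^i$ selected events of level $i$ to have at least $d$ children within time $\lambda_i\tau$ of its birth. Select the first two children of each for the next level. Since $\sum_i\lambda_i\le1/2$, success implies $S(\tau/2)>n$. By (8) and (20), and because $\sum_i2^i\log(1/\lambda_i)\le C2^I$,

$$\mathbb P(S(\tau/2)>x)\ge\prod_{i<I}\big\{(\lambda_i^D/A)^d\pi_d\big\}^{2^i}\ge(c_1\rho)^{3n}\tag{23}$$

for some $c_1\in(0,1)$.

Take $B(x)=p+\pi_n+(c_1\rho)^{3n}$. Then (19), (22) and (23) give the second inequality of (6). If $\rho\le c_1^3/8^4$, then $(8\rho)^{4n}\le(c_1\rho)^{3n}$. Otherwise $e^{-K_0x/8}\le(c_1\rho)^{3n}$, once $K_0$ is large in terms of $D$. So (21) gives the first inequality. □

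### A.5. Proof of Lemma 4.5

*Proof.* Primes denote independent copies. Let $\Gamma_j$ be the points of a rate-two Poisson process on $(0,\infty)$, and let $e_j$ be independent uniform signs. Define

$$u_j=\inf\{y\ge0:\nu_1(y,\infty)\le\Gamma_j\},\qquad w_j=\inf\{y\ge0:K\nu_2(y,\infty)\le\Gamma_j\}.$$

Only finitely many of these are non-zero, and $u_j\le Kw_j$. The sum $\sum e_ju_j$ has the law of $Z_1-Z_1'$. The sum $\sum e_jw_j$ has the law of a sum of $K$ independent copies of $Z_2-Z_2'$. Apply F.5 given the $\Gamma_j$, and then a union bound:

$$\mathbb P(|Z_1-Z_1'|>K^2y)\le2K\,\mathbb P(|Z_2-Z_2'|>y),\qquad y\ge0.\tag{24}$$

**Shortest intervals.** For $y=L_\varepsilon(Z_2)$, the right side of (24) is at most $4K\varepsilon$. So some value $z$ of $Z_1'$ satisfies $\mathbb P(|Z_1-z|>K^2y)\le4K\varepsilon$. Hence $L_{4K\varepsilon}(Z_1)\le2K^2L_\varepsilon(Z_2)$.

**Error tails.** Let

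$$\Lambda_i(x)=\int\psi(-y/x)\,\nu_i(dy)=\log\mathbb Ee^{(\mu_i-Z_i)/x}.$$

This function is continuous and decreases to $0$ as $x\to\infty$.

Suppose first that $\Lambda_2(x)>2$. Choose $x'>x$ with $\Lambda_2(x')=2$. Since $\psi(-2y)\le4\psi(-y)$ for $y\ge0$, the variable $e^{(\mu_2-Z_2)/x'}$ has mean $e^2$ and second moment at most $e^8$. As $e^2/2>e$, F.4 gives $\mathbb P(\mu_2-Z_2>x)\ge e^{-4}/4$. The claim is then trivial for $C\ge4e^4$.

Suppose now that $\Lambda_2(x)\le2$. The function $y\mapsto\psi(-y)$ increases from $0$ on $[0,\infty)$, so the hypothesis gives $\Lambda_1(Kx)\le K\Lambda_2(x)\le2K$. Thus

$$\mathbb E|Z_1-\mu_1|=2\,\mathbb E(\mu_1-Z_1)_+\le2Ke^{2K}x.$$

So $|Z_1'-\mu_1|\le4Ke^{2K}x$ with probability at least $1/2$. By independence and (24),

$$\mathbb P\big(|Z_1-\mu_1|>(4Ke^{2K}+2K^2)x\big)\le2\,\mathbb P(|Z_1-Z_1'|>2K^2x)\le8K\,\mathbb P(|Z_2-\mu_2|>x).\qquad\square$$

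### A.6. Proof of Theorem 4.6

*Proof.* Integrating Proposition 4.3 against $\hat b$ in (1) gives $\nu_X\preceq a\,\mathrm{Law}(T)=\nu_Y$. Part (i) follows from (4).

Assume A.3 and let $\hat B=\int_0^\tau\hat b$. By A.3(a) and (7), $c\hat B\le a\le\hat B$. By (1) and A.3(a),

$$2^{-D}\hat B\,\mathbb P(S(\tau/2)>y)\le\nu_X(y,\infty)\le\hat B\,\mathbb P(S(\tau)>y).$$

Proposition 4.4 now shows that both $(\nu_X,\nu_Y)$ and $(\nu_Y,\nu_X)$ satisfy the hypothesis of Lemma 4.5, with an integer that depends only on $D$. This proves (ii) and (iii). □

### A.7. Proof of Theorem 5.1

*Proof.* Set

$$w=\frac{x}{V+(R+h_*/3)x},\qquad\chi=\frac{w^2}{2(1-wh_*/3)}=\frac{wx}{2(V+Rx)},\qquad\theta=w-\chi R.$$

Then $0<\theta\le w$. On $[0,\tau]$, the function $F=\theta M+\chi Q$ is at most $wM$, so $\theta+\phi_m*F\le wh_m$. The inequality $\psi(y)\le y^2/\{2(1-y/3)\}$ for $0\le y<3$ gives $\psi(wh_m)\le\chi h_m^2$. Hence, with $\zeta=\theta$ in F.3,

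$$\mathcal TF\le\theta+\phi*F+\chi\,\mathbb E_mh_m^2=F.$$

By F.2, F.3 and (1), $\log\mathbb Ee^{\theta(X-\mu)}\le\chi V$. Also, $\psi(-y)\le y^2/2$ for $y\ge0$ gives $\log\mathbb Ee^{\lambda(\mu-X)}\le\lambda^2V/2$ for every $\lambda>0$.

To pass to the supremum, take a grid $0=s_0<\dots<s_n=\tau$ and fix a sign. Let $Z_k=\pm\{X(s_k)-\mu(s_k)\}$ and $E_k=\{\max_{j\le k}Z_j>x\}$. Let $f\ge0$ be convex, non-decreasing and Lipschitz, with right derivative $f'$.

The variables $f'(Z_k)\mathbf 1_{E_k}$ and $Z_{k+1}-Z_k$ are functions of the Poisson process of clusters. They are both increasing or both decreasing, and the second has mean zero. By convexity and F.6,

$$\mathbb E\big\{(f(Z_{k+1})-f(Z_k))\mathbf 1_{E_k}\big\}\ge0.$$

It follows that

$$\mathbb E\{f(Z_{k+1})\mathbf 1_{E_{k+1}}\}\ge\mathbb E\{f(Z_k)\mathbf 1_{E_k}\}+f(x)\,\mathbb P(E_{k+1}\setminus E_k).$$

Summing over $k$ gives $f(x)\mathbb P(E_n)\le\mathbb Ef(Z_n)$. Refine the grid, using the right-continuity of the paths, and let $f$ increase to an exponential.

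For the upper deviation, $f\uparrow e^{\theta\,\cdot}$ gives the bound $e^{-\theta x+\chi V}=e^{-wx/2}$. For the lower deviation, $f\uparrow e^{\lambda\,\cdot}$ with $\lambda=x/V$ gives $e^{-x^2/(2V)}$. □
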